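# A Simple Proof That K-Local Grammars Are Polynomially Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

Abe showed that, for a fixed alphabet and fixed bounds on rank and locality, the languages of k-local ranked node rewriting grammars are polynomially learnable from positive and negative examples. We give a short, self-contained proof. The learner scans once through small grammars assembled from substrings of the sample, and keeps those that generate no negative example and enough new positive examples to pay for their length. The analysis needs no normal form, no approximation theorem for set cover and no external result on parsing or Occam algorithms. The hypotheses obey the same bounds on rank and locality as the target. The number of examples is polynomial in the size of the target grammar, written out explicitly, and is independent of the lengths of the examples.

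## 1 Introduction

Which restrictions on grammars allow a language to be acquired quickly from examples? Abe [1, 2] studied this question in Valiant's model of learning [14]. He proposed a restriction called k-locality, which limits the number of kinds of rewriting in any one derivation. His main theorem says that, for fixed $j$ and $k$, the k-local ranked node rewriting grammars of rank at most $j$ are polynomially learnable. Ranks 0 and 1 correspond to context free and tree adjoining grammars.

The proof outlined in [1] has five components:

1. a normal form that expresses the target as a union of simple grammars;
2. a bound on the number of simple grammars relevant to a sample;
3. polynomial time recognition for linear context free rewriting systems [15];
4. an approximation algorithm for weighted set cover, proved in [2];
5. the theorem of Blumer et al. on Occam algorithms [3, 4].

Combining the last two is the standard way to learn unions [4, 9]. We know of no simpler published proof of Abe's theorem. The closest later work we know is that of Miyano, Shinohara and Shinohara [12] on learning bounded hereditary elementary formal systems and their finite unions.

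We retain Abe's idea of reading small pieces of the target off the sample, and simplify the argument in two ways. First, we write grammars as strings. One observation about substrings then shows how to list the pieces and how to parse with them. Second, we do not try to cover the sample. Given $m$ examples, we keep a piece of length $d$ only if it accounts for $d\sqrt m$ new positive examples. The hypothesis then has length at most $\sqrt m$, whatever the target may be. It misses only $O(\sqrt m)$ examples, with a constant polynomial in the size of the target, and a union bound completes the proof.

The individual devices have precedents. Threshold passes are used for covering problems by Cormode, Karloff and Wirth [7], Chakrabarti and Wirth [5] and, with costs, McGregor and Vu [11]. Cohen et al. [6] select rules for a classifier by a coverage threshold. Kearns and Li [10] apply Occam's razor to hypotheses that are only nearly consistent. Our string notation is essentially that of macro grammars [8], and our parser is the usual tabular one, as in Seki et al. [13]. The contribution here is the short proof obtained by combining these devices. It uses none of the cited results as a black box.

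## 2 Polynomial Learnability

We use the model of [1]. Fix a finite alphabet $\Sigma$, whose members we call *letters*. A *sample* for $L\subseteq\Sigma^*$ consists of $m$ strings drawn independently from an unknown distribution $D$, each labeled according to whether it belongs to $L$. Examples are always counted with multiplicity. The *error* of a grammar $H$ is the probability under $D$ of the symmetric difference of $L$ and $L(H)$.

The *size* of a grammar is the number of bits needed to write it down. As usual, grammars are written out explicitly, so a grammar of size $n$ has at most $n$ nodes in all its trees together. Any polynomially related measure would serve equally well. Relative to a class of grammars, $size(L)$ is the least size of a grammar for $L$ in that class.

**Definition 2.1** *A class of languages is polynomially learnable if there are an algorithm, running in time polynomial in the total length of its sample, and a polynomial $p$ with the following property. For every $L$ in the class, every $D$, all $\epsilon,\delta\in(0,1)$ and every $m\ge p(\epsilon^{-1},\delta^{-1},size(L))$, the grammar output on a sample of $m$ examples has error at most $\epsilon$ with probability at least $1-\delta$.*

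Note that $p$ may not depend on the lengths of the examples.

## 3 Ranked Node Rewriting Grammars

Trees are ordered. Each nonterminal has a *rank*, which is the number of children of every node it labels. Any other internal node carries a terminal. Any other leaf carries a letter, the empty string $\lambda$, or the *hole* $\sharp$.

**Definition 3.1 (Grammars)** *A ranked node rewriting grammar $G$ is a finite list of initial trees, which have no holes, and rules $A\to\alpha$, where the tree $\alpha$ has exactly $rank(A)$ holes. Such a rule replaces a subtree $A(t_1,\dots,t_r)$ by $\alpha$, with $t_i$ put in the $i$-th hole from the left. The language $L(G)$ consists of the yields of the nonterminal-free trees obtainable from initial trees. $RNRG_j$ is the class of grammars whose nonterminals have rank at most $j$.*

Rewritings are recorded in the usual way by a *derivation*. This is a finite tree whose root is labeled by an initial tree and whose other nodes are labeled by rules. A node has one child for each nonterminal occurrence in the tree of its label, and the child is labeled by a rule for that nonterminal. A *subderivation* is defined in the same way, but has a rule at its root.

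Every derivation or subderivation produces a nonterminal-free tree. Its *value* is the yield of that tree with the holes left in. Thus a value has the form
$$u_0\,\sharp\,u_1\,\sharp\cdots\sharp\,u_r,\qquad u_i\in\Sigma^*,$$
and we call the $u_i$ its *blocks*. The values of derivations are exactly the strings of $L(G)$.

**Definition 3.2 (Flat Forms)** *The flat form $\bar t$ of a tree $t$ is the following string. A leaf is its own flat form, with $\lambda$ read as the empty string. For an internal terminal $s$ and a nonterminal $A$,*
$$\overline{s(t_1,\dots,t_r)}=\bar t_1\cdots\bar t_r,\qquad \overline{A(t_1,\dots,t_r)}=A(\bar t_1,\dots,\bar t_r).$$
*A run of a string is a maximal nonempty substring consisting of letters.*

In a flat form, an occurrence of a nonterminal $A$ of rank $r\geq 1$ has $r+1$ *delimiters*: the opening "$A($", the commas and the closing parenthesis. For rank 0, the only delimiter is $A$ itself. To *substitute* the value $u_0\sharp\cdots\sharp u_r$ at the occurrence is to replace these delimiters by $u_0,\dots,u_r$, in order.

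**Lemma 3.1 (Substrings)**

*(a) The value of a derivation or subderivation is obtained from the flat form of the tree at its root by substituting the values of its children.*

*(b) Let $\tau$ be a derivation of $w$. Every block of the value of a subtree of $\tau$ is a substring of $w$. So is every run in the flat form of a tree used in $\tau$.*

**Proof:** Take a tree with yield $u_0\sharp\cdots\sharp u_r$ and fill its holes with trees having yields $y_1,\dots,y_r$. The result has yield $u_0y_1u_1\cdots y_ru_r$. Applying this at each nonterminal occurrence gives (a).

By (a), at each node of $\tau$, the runs of the flat form and the blocks of the children's values appear unbroken in the node's value. They contain no hole, so each lies inside a block of that value. The only block at the root is $w$, and (b) follows by induction down the tree. □

**Example 3.1** The initial tree $X(\lambda)$ and the rules $X\to s(a,X(s(b,\sharp,c)),d)$ and $X\to s(\sharp)$ have flat forms $X()$, $aX(b\sharp c)d$ and $\sharp$. Substituting $u_0\sharp u_1$ in the second gives $au_0b\,\sharp\,cu_1d$. The subderivations therefore have values $a^ib^i\sharp c^id^i$, and the language is $\{a^ib^ic^id^i\mid i\ge0\}$.

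## 4 K-Local Grammars

**Definition 4.1 (Locality)** *The kind of an edge in a derivation is the triple $\langle p,q,\eta\rangle$, where $p$ labels the parent, $q$ labels the child, and $\eta$ is the nonterminal occurrence of $p$ being rewritten. A grammar is k-local if no derivation has more than $k$ kinds of edges. The languages of the k-local grammars in $RNRG_j$ form the class k-local-$RNRL_j$.*

Deleting rules or initial trees preserves k-locality. So does taking a union of grammars with disjoint nonterminals, since each derivation stays inside one of them.¹

From now on $j$ and $k$ are fixed. Consider a grammar with one initial tree $t$, rules $A_i\to\alpha_i$, and nonterminals among $X_1,\dots,X_k$. Its *code* is the string
$$\bar t\ ;\ A_1\to\bar\alpha_1\ ;\ \cdots\ ;\ A_d\to\bar\alpha_d\ \dashv$$
The symbols of a code other than letters are called *marks*. They are $X_1,\dots,X_k$, the two parentheses, the comma, the hole, the arrow, the semicolon and the end mark $\dashv$. Put
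$$g=|\Sigma|+k+7,\qquad c=k(2j+5)+1 .$$
Codes are thus strings over $g$ symbols.

A code is turned back into a grammar by placing each concatenation under a terminal node, with an empty concatenation becoming $s(\lambda)$. Grammars with the same code have the same derivations, when their rules and nonterminal occurrences are matched in order. By Lemma 3.1(a) they also have the same language. We may therefore speak of the language $L(h)$ and the locality of a code $h$. Call $h$ *admissible* if it has at most $c$ marks and is the code of a k-local grammar in $RNRG_j$.

**Lemma 4.1 (Pieces)** *Let $G\in RNRG_j$ be k-local and of size $n$, and put $W=(c+1)n^{k+1}$. There is a set $\Pi$ of admissible codes, of total length at most $W$, such that:*

*(a) $L(h)\subseteq L(G)$ for every $h\in\Pi$;*

*(b) every $w\in L(G)$ belongs to $L(h)$ for some $h\in\Pi$ whose runs are all substrings of $w$.*

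**Proof:** The *piece* of a derivation is the subgrammar consisting of the initial tree and the rules that it uses. A piece is k-local, and its language is contained in $L(G)$.

Each rule of a piece labels the lower end of an edge of the derivation, and each nonterminal occurrence in its trees is rewritten along an edge. So the piece has at most $k$ rules and at most $k$ such occurrences. Every left-hand side appears among these occurrences, so we can rename the nonterminals to lie among $X_1,\dots,X_k$. Fix one code for each piece, and let $\Pi$ be the set of these codes.

An occurrence contributes at most $j+2$ marks. A rule contributes at most $j+3$ more, namely its semicolon, left-hand side, arrow and holes. With the end mark this makes at most $c$, so the codes are admissible. We have already noted (a). For (b), take the piece of a derivation of $w$ and apply Lemma 3.1(b).

Finally, a piece consists of at most $k+1$ of the at most $n$ initial trees and rules of $G$. Hence there are at most $n^{k+1}$ pieces, and any given initial tree or rule lies in at most $n^k$ of them. As $G$ has at most $n$ leaves, the codes in $\Pi$ contain at most $n\cdot n^k$ letters and $cn^{k+1}$ marks altogether. □

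The *candidates* for a sample are the admissible codes each of whose runs is a substring of a positive example.

**Lemma 4.2 (Listing and Parsing)**

*(a) The candidates can be listed in time polynomial in the total length of the sample.*

*(b) For admissible $h$, whether $w\in L(h)$ can be decided in time polynomial in $|h|+|w|$.*

**Proof:** (a) A candidate is a concatenation of at most $c$ strings $ux$, where $x$ is a mark and $u$ is empty or a substring of a positive example. Since $c$ is constant, we can list all such concatenations. Discard those that are not well-formed codes of rank at most $j$. Letters play no part in the shape of derivations, so the k-locality of a code depends only on its sequence of marks. There are finitely many sequences of at most $c$ marks, and a fixed table therefore decides k-locality.

(b) Let $V$ be the set of strings $u_0\sharp\cdots\sharp u_r$ with $r\le j$ and every $u_i$ a substring of $w$. Then $|V|\le(j+1)(|w|+1)^{2j+2}$. We build a table of pairs $(A,v)$ with $v\in V$, starting from the empty table.

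In each round, take every rule $A\to\bar\alpha$ and substitute in $\bar\alpha$ in all possible ways, using at an occurrence of $B$ any $v$ with $(B,v)$ in the table. Whenever the result $v'$ lies in $V$, enter $(A,v')$. Stop when a round adds nothing. Accept if some such substitution in the flat form of the initial tree gives $w$.

By Lemma 3.1(a), each entry records the value of a subderivation, so acceptance implies $w\in L(h)$. Conversely, given a derivation of $w$, Lemma 3.1(b) puts the values of all its subtrees in $V$. By induction on height, those of its proper subtrees are all entered, and $w$ is accepted. There are at most $k|V|+1$ rounds, each trying at most $c|V|^c$ substitutions. □

¹ Copies of a rule in the list count as different rules. Deleting a copy preserves both the language and k-locality. One might also count unfinished derivations in Definition 4.1. This gives a smaller class of grammars, for which the proof holds unchanged.

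## 5 K-Local Languages Are Learnable

**Theorem 5.1** *For each fixed $\Sigma$, $j$ and $k$, the class k-local-$RNRL_j$ is polynomially learnable, by a deterministic algorithm whose hypotheses are k-local grammars in $RNRG_j$. For a target with such a grammar of size $n$, it suffices that*
$$m\ \ge\ \max\left\{\frac{16(W+g)^2}{\epsilon^2},\ \frac4\epsilon\ln\frac1\delta\right\},\qquad\text{where } W=(c+1)n^{k+1}.$$

**The learner.** Let $U$ initially consist of all the positive examples, and put $\theta=\sqrt m$. Go once through the candidates, in any fixed order.

> Keep the candidate $h$ if $L(h)$ contains no negative example and at least $\theta|h|$ members of $U$. When $h$ is kept, remove those members from $U$.

Output the union of the kept grammars, with their nonterminals renamed apart. If none was kept, output the empty grammar.

**Proof:** The output is a k-local grammar in $RNRG_j$, and the running time is polynomial by Lemma 4.2. Let $G$ be the target grammar, and take $\Pi$ from Lemma 4.1.

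*1. The hypothesis is short.* Keeping $h$ removes at least $\theta|h|$ examples from $U$. So the kept codes have total length at most $m/\theta=\sqrt m$. Each code is closed by its only end mark, so their concatenation determines the hypothesis. The hypothesis therefore belongs to a family, depending only on $m$, with at most $(g+1)^{\sqrt m}\le e^{g\sqrt m}$ members.

*2. The hypothesis misclassifies at most $\theta W=W\sqrt m$ examples.* The misclassified examples are exactly those left in $U$. Let $w$ be one of them. By Lemma 4.1, some $h\in\Pi$ is a candidate, generates $w$, and generates no negative example. Since $w$ was never removed, $h$ was not kept. Thus $L(h)$ contained fewer than $\theta|h|$ members of $U$ when $h$ was examined, and $U$ has only shrunk since. Summing over these codes $h$, at most $\theta\sum_{h\in\Pi}|h|\le\theta W$ examples are left.

*3. Such a hypothesis is probably accurate.* Fix a member of the family in step 1 whose error is $\rho>\epsilon$, and let $Z$ be the number of examples it misclassifies. By Markov's inequality and independence,
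$$\Pr[Z\le W\sqrt m\,]\ \le\ 2^{W\sqrt m}\,\mathbb E[2^{-Z}]\ =\ 2^{W\sqrt m}(1-\rho/2)^m\ \le\ e^{W\sqrt m-\epsilon m/2}.$$
By steps 1 and 2 and the union bound, the output has error greater than $\epsilon$ with probability at most
$$\exp\big((W+g)\sqrt m-\epsilon m/2\big).$$
The first condition on $m$ makes this at most $e^{-\epsilon m/4}$, and the second makes it at most $\delta$. □

## 6 Discussion: Consistency and Compression

The learner is not told $n$, $\epsilon$ or $\delta$. It never compares one candidate with another, and it leaves unexplained any sentences that are too rare to justify the rules they require. The price of this simplicity is a sample bound quadratic in $W/\epsilon$.

Abe's learner fits the sample exactly, with a hypothesis whose size grows logarithmically in $m$. Learnability does not require this, but it also follows from steps 1 and 2, by the decreasing thresholds of [5, 7].

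Repeat the pass with $\theta=m,\ m/2,\ m/4,\dots$, carrying $U$ over, until $U$ is empty. By step 2, a pass with threshold $\theta$ leaves at most $\theta W$ examples. By the count in step 1, the next pass keeps codes of total length at most $2W$, while the very first keeps total length at most 1. The process has ended once $\theta W<1$. It therefore returns a hypothesis consistent with the sample, of total code length at most
$$1+2W(1+\log_2(Wm))=O\big(n^{k+1}\log(2nm)\big).$$
The time remains polynomial in the length of the sample, because $U$ is also emptied by any pass in which $\theta|h|\le1$ for all candidates $h$.

As in Abe's theorem, the degrees of the polynomials grow with the fixed parameters. We make no claim about efficiency when $j$ or $k$ is part of the input.

## 7 Conclusions

We have reproved that k-local ranked node rewriting grammars of bounded rank over a fixed alphabet are polynomially learnable. Locality makes the target a union of polynomially many pieces, each with boundedly many marks. Since rewriting neither copies nor erases, the remaining symbols of a piece can be read off any sentence whose derivation uses all of it. Charging each piece for its length then produces, in one pass, a hypothesis that is short and nearly consistent, and this is enough for learning.
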